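# Adaptive Inference in Quantile Panel Data Models: The Exact Growth Condition for Every Degree of Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melly and Pons (2025) obtain a Gaussian limit for quantile panel data models that adapts to the unknown variance $\sigma^2$ of the group effects. With $m$ groups of size $n$, they require $m(\log n)^2/n\to0$. We find the necessary and sufficient growth condition for such a limit, as a function of $\sigma$ and of the number $s$ of derivatives of the outcome density. Under their smoothness assumption, it ranges from $m=o(n\log^2n)$ in the least favorable case to no restriction when $\sigma=0$, with two polynomial regimes in between. With more derivatives, any polynomial growth is allowed. Sufficiency is proved with a new first stage that leaves the second stage, the asymptotic variance and the clustered standard errors unchanged. Necessity holds for all estimators, even when $\sigma$ is known.

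## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) lets the effect of a covariate vary across the distribution of an outcome. For panel and grouped data, Melly and Pons (2025, hereafter MP) run one quantile regression per group and apply GMM to the fitted values. Coefficients identified within groups are *fast*, and those that need variation between groups are *slow*. Their standard errors have the respective orders
$$
v_F=\frac1{\sqrt{mn}},\qquad v_S=\sqrt{\frac{n^{-1}+\sigma^2}{m}} .
$$
The main result of MP, their Theorem 3, is a centered Gaussian limit for any size of $\sigma$, under the condition $m(\log n)^2/n\to0$. This condition is demanding: one sample in their application has 19,482 groups averaging about 145 observations. It also ignores $\sigma$, although groups that resemble each other should be easier to combine.

Our first contribution is the exact growth condition. Suppose that the conditional density of the outcome has $s\ge1$ bounded derivatives, and define
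$$
\bar\sigma=\min\{\sigma,(n\log n)^{-1/2}\},\qquad
\mathfrak b_\kappa(r)=r^{s+1}+\sum_{k=1}^s r^k\left(\kappa\,n^{-k/(2k-1)}\right)^{s+1-k}.
$$
A centered Gaussian limit at the rate $v\in\{v_F,v_S\}$ is attainable if and only if
$$
\mathfrak b_1(\bar\sigma)=o(v).
$$
MP assume $s=1$. In that case the condition reads $m=o(m^*)$, with $m^*$ as follows.

| Heterogeneity | $m^*$, fast coefficients | $m^*$, slow coefficients |
|---|---|---|
| $\sigma=0$ | $\infty$ | $\infty$ |
| $0<\sigma\le n^{-1}$ | $n/\sigma^2$ | $n/\sigma^2$ |
| $n^{-1}\le\sigma\le(n\log n)^{-1/2}$ | $1/(n\sigma^4)$ | $1/(n\sigma^4)$ |
| $\sigma\ge(n\log n)^{-1/2}$ | $n\log^2n$ | $(1+n\sigma^2)\,n\log^2n$ |

Our second contribution is an estimator that reaches this boundary without being given $\sigma$. It loses only an arbitrarily slowly diverging factor, and only when $\sigma$ is positive and very small. The first stage expands each group's score around either a pooled fit or the group's own fit, and the data choose between the two.

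The closest results concern fixed effects slopes. The condition in MP comes from Galvao, Gu and Volgushev (2020). For independent observations, Chiang and Wu (2026) justify a jackknife when $m=O(n)$, $m=o(n^2)$ or $m=o(n^3)$. These ranges require an equicontinuous first derivative, two derivatives and three derivatives of the density, respectively. Arellano, Higgins and Weidner (2026) also reach $m=o(n^3)$. For group-level treatments, the starting point is Chetverikov, Larsen and Palmer (2016). These papers give sufficient conditions that do not vary with $\sigma$. The dependence on $\sigma$, and adaptation to it, are the subject of the present paper.

Several of our tools have a history. Removing bias with a polynomial approximation and independent copies of the data is the approach of Robins et al. (2008) and Bonhomme et al. (2026). The latter obtain bias $n^{-(q+1)/2}$ in grouped data from orthogonality of order $q$. The quantile score is discontinuous, so its derivatives need kernel estimates, and their bandwidths generate the terms of $\mathfrak b_\kappa$. We cross-fit as in Chernozhukov et al. (2018). The logarithmic gain adapts band-limited deconvolution (Stefanski and Carroll, 1990) and the Fourier method of Lepski, Nemirovski and Spokoiny (1999), who also use moment matching for lower bounds. A related inversion of the smoothing in order statistics appears in arXiv:2612.35086.

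Section 2 defines the model and the estimator. Section 3 states the results, Section 4 specializes them, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Minimum Distance Estimator

### 2.1 Quantile Model

For individuals $i=1,\dots,n$ in groups $j=1,\dots,m$, and for a given $\tau\in(0,1)$,
$$
Q(\tau,y_{ij}\mid x_{1ij},\omega_j)=x_{1ij}'\beta(\tau)+x_{2j}'\gamma(\tau)+\alpha_j(\tau).\tag{1}
$$
Here $\omega_j$ collects all group-level variables, observed or not, and determines $x_{2j}$ and $\alpha_j$. The group effect may be correlated with the regressors. We observe instruments $z_{ij}\in\mathbb R^L$.

**Notation.** We usually suppress $\tau$. Let $x_{ij}=(x_{1ij}',x_{2j}')'$, $\delta=(\beta',\gamma')'\in\mathbb R^K$ and $\tilde x_{ij}=(1,x_{1ij}')'\in\mathbb R^d$. The right side of (1) equals $\tilde x_{ij}'\beta_j$, where $\beta_j=R_j\delta+(\alpha_j,0')'$ and $R_j\delta=(x_{2j}'\gamma,\beta')'$. Write $E_j$ for the expectation given $\omega_j$, and set
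$$
\psi_{ij}(b)=\tilde x_{ij}\left(1\{y_{ij}\le\tilde x_{ij}'b\}-\tau\right),\qquad \Psi_j(b)=E_j\psi_{ij}(b),\qquad B_j=\nabla\Psi_j(\beta_j).
$$
The degree of heterogeneity is $\sigma^2=m^{-1}\sum_jE\alpha_j^2$. The Euclidean norm of an array is $|\cdot|$, and the $L^p$ norm is $\|\cdot\|_p$. Limits are taken as $m,n\to\infty$, and the distribution of the data may change along the sequence. The positive constants $c,C,C_p$ do not depend on $j,m,n$.

### 2.2 The Estimator

Choose an integer $s\ge1$ and a sequence $\kappa$ with $1\le\kappa\le n^{1/(8s)}$. Let $J_0=0$, $J_{l+1}=sJ_l+2$ and $J=J_{4s}+2$, so that $J=10$ when $s=1$. Split each group into $J$ folds of size $N=n/J$, dropping fewer than $J$ observations if necessary. Fold labels are read modulo $J$. With $\bar x$ a known bound on $|\tilde x_{ij}|$, put
$$
\rho=n^{-1/2}\log^3n,\qquad h=\bar x\sqrt{5/(N\log n)} .
$$

We use two kinds of kernels. For $1\le k\le s$, the function $U_k$ is bounded, supported on $[-1,1]$, and satisfies $\int u^lU_k(u)\,du=(k-1)!\,1\{l=k-1\}$ for $0\le l<s$. The function $\vartheta$ on $\mathbb R^d$ is even, smooth, supported in the unit ball and equal to one near the origin. Its inverse Fourier transform $\mathcal K$ satisfies $|\mathcal K(u)|\le Ce^{-c\sqrt{|u|}}$. For example, convolve the indicator of a small cube with a product of rescaled copies of the bump $e^{-1/(1-t^2)}$.

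Steps 1–4 are carried out for each fold $q=1,\dots,J$.

**Step 1: pilots.** On fold $q$, compute the group quantile regressions $\tilde\beta_j$ and the pooled quantile regression $\tilde\delta$ of $y_{ij}$ on $x_{ij}$. On fold $q+1$, compute the Powell (1991) estimator
$$
\tilde B_j=\frac{n^{1/4}}{2N}\sum_i\tilde x_{ij}\tilde x_{ij}'\,1\{|y_{ij}-\tilde x_{ij}'\tilde\beta_j|\le n^{-1/4}\}.
$$
Set $A_j=\tilde B_j^{-1}$ if $\lambda_{\min}(\tilde B_j)\ge1/n$, and $A_j=0$ otherwise.

**Step 2: a polynomial score.** Take two further folds of group $j$, a score fold $I$ and a weight fold $I'$. Let $\hat\Psi(b)=N^{-1}\sum_{i\in I}\psi_{ij}(b)$. For a center $b_0$ and bandwidths $w_1,\dots,w_s$, define $\hat D_0=\hat\Psi(b_0)$,
$$
\hat D_k[t_1,\dots,t_k]=\frac1{N\,k!\,w_k^k}\sum_{i\in I}\tilde x_{ij}\,U_k\!\left(\frac{y_{ij}-\tilde x_{ij}'b_0}{w_k}\right)\prod_{l=1}^k\tilde x_{ij}'t_l ,
$$
and $\hat P(t)=\sum_{k=0}^s\hat D_k[t,\dots,t]$. There are two versions.

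- The *pooled version* uses $b_0=R_j\tilde\delta$ and $w_k=\kappa n^{-k/(2k-1)}$.
- The *local version* uses $b_0=\tilde\beta_j$ and $w_k=n^{-1/2}$, and then adds the following correction to $\hat D_0$:

$$
\int_{|t|\le2\rho}\{\hat\Psi(b_0+t)-\hat P(t)\}\,\hat\pi(t)\,dt.\tag{2}
$$

The weight in (2) is
$$
\hat\pi(t)=\frac{\det\tilde B_j}{(2\pi)^d}\int\vartheta(h\lambda)\prod_{i\in I'}\left(1+\frac{\mathrm i\,\lambda'\psi_{ij}(b_0+t)}N\right)d\lambda ,
$$
which is real because $\vartheta$ is even.

**Step 3: root finding.** Set $T_0=0$ and
$$
T_{l+1}=T_l^{(1)}-A_j\sum_{k=0}^s\hat D_k[T_l^{(1)},\dots,T_l^{(k)}].\tag{3}
$$
Here $T_l^{(1)},\dots,T_l^{(s)}$ are copies of $T_l$ computed on disjoint sets of folds, and the $\hat D_k$ are computed on two new folds. Thus $T_l$ uses $J_l$ folds. The score fold in the last step is $q+2$. The first-stage estimate is $\hat\beta_{jq}=b_0+T_{4s}$.

**Step 4: choice of version.** If $m\le n^s$, use the local version. If $m>n^{s+2}$, use the pooled version. Otherwise, let $\check\beta_j^{(l)}=\tilde\beta_j-A_j\hat\Psi(\tilde\beta_j)$ with $\hat\Psi$ computed on fold $q+l$, and use the pooled version exactly when
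$$
\hat V:=\frac1m\sum_j(\check\beta_j^{(2)}-R_j\tilde\delta)'(\check\beta_j^{(3)}-R_j\tilde\delta)\le h^2 .
$$

**Second stage.** For individuals in fold $q$, set $\hat y_{ij}=\tilde x_{ij}'\hat\beta_{jq}$. With $S_{ZX}=(mn)^{-1}\sum_{i,j}z_{ij}x_{ij}'$ and a symmetric weighting matrix $\hat W$,
$$
\hat\delta=\hat G\,\frac1{mn}\sum_{i,j}z_{ij}\hat y_{ij},\qquad \hat G=(S_{ZX}'\hat WS_{ZX})^{-1}S_{ZX}'\hat W .
$$

## 3 Asymptotic Theory

### 3.1 Preliminaries: Assumptions and Sample Moments

**Assumption 1 (Sampling).** Groups are independent. Given $\omega_j$, the vectors $(y_{ij},x_{1ij},z^\circ_{ij})$ are i.i.d. across $i$. Each instrument is a component of $z^\circ_{ij}$, its mean over the fold containing $i$, or its deviation from that mean.

**Assumption 2 (Covariates).** Almost surely, $|x_{ij}|+|z_{ij}^\circ|\le C$, $|\tilde x_{ij}|\le\bar x$ and $\lambda_{\min}(E_j\tilde x_{ij}\tilde x_{ij}')\ge c$.

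**Assumption 3 (Conditional distribution).** The density of $y_{ij}$ given $(x_{1ij},\omega_j)$ and its first $s$ derivatives are bounded by $C$. At the quantile (1), the density is at least $c$.

**Assumption 4 (Group effects).** We have $E[z_{ij}\alpha_j]=0$ and $\sigma\le C$. The bound $m^{-1}\sum_jE|\alpha_j|^p\le C_p\sigma^p$ holds for $p=4$ if $s=1$, and for every $p$ if $s\ge2$.

Call the first $L_1$ instruments and the first $M_1$ coefficients fast, and the others slow. The choice $L_1=M_1=0$ is allowed. Put
$$
\Lambda=\operatorname{diag}\left(I_{L_1},\tfrac{v_F}{v_S}I_{L-L_1}\right),\qquad \Gamma=\operatorname{diag}\left(I_{M_1},\tfrac{v_F}{v_S}I_{K-M_1}\right),\qquad v_l=v_F/\Gamma_{ll}.
$$
Let $\phi_{ij}=-B_j^{-1}\psi_{ij}(\beta_j)$ and $\Pi_j=E_j[z_{ij}\tilde x_{ij}']$. With $\bar\phi_j$ and $\bar z_j$ denoting group means, define
$$
\xi_j=\Pi_j\bar\phi_j+\bar z_j\alpha_j,\qquad \Omega(\tau,\tau')=\frac1m\sum_jE[\xi_j(\tau)\xi_j(\tau')'].
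$$

**Assumption 5 (Second stage).**

(i) In every group, the fast instruments sum to zero and have zero cross-products with the slow regressors. Moreover $S_{ZX}=\Sigma_{ZX}+o_p(1)$, where $\Sigma_{ZX}$ is nonrandom and has the same zero block. Its two diagonal blocks have full column rank, with singular values at least $c$.

(ii) $\hat W=\Lambda\{V+o_p(1)\}\Lambda$ for a nonrandom symmetric $V$ with eigenvalues in $[c,C]$.

(iii) Define $G$ like $\hat G$, from $\Sigma_{ZX}$ and $\Lambda V\Lambda$. Let $\Sigma(\tau,\tau')=G(\tau)\Omega(\tau,\tau')G(\tau')'/m$ and $\Sigma(\tau)=\Sigma(\tau,\tau)$. Then $\Sigma_{ll}(\tau)\ge cv_l^2$ for all $l$.

For $s=1$ this is the setting of MP, with demeaning done within folds. Part (ii) corresponds to their Assumption 8′, or, after rescaling $\hat W$, to their Assumption 8 when $L_1=0$. Under their assumptions $\Sigma$ is, to first order, their covariance $\Sigma_{mn}$.

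We have made explicit three conditions that enter their proofs: the kurtosis bound (their Proposition 1), the zero block of $S_{ZX}$ (their Lemma 5), and the variance lower bound (their Theorem 3).

Let $g_j=n^{-1}\sum_iz_{ij}(\hat y_{ij}-x_{ij}'\delta)$, and write $\bar g$ and $\bar\xi$ for averages over groups. Then $\hat\delta-\delta=\hat G\bar g$. The following lemma contains most of the work.

**Lemma 1 (Sample moments).** *Let (1) and Assumptions 1–5 hold, and let $\mathfrak b_\kappa(\bar\sigma)=O(v_S)$. Then*
$$
\bar g-\bar\xi=O_p\left\{\mathfrak b_\kappa(\bar\sigma)+\left(\kappa^{-1/2}+\frac1{\log n}\right)v_F\right\},\qquad
\frac nm\sum_j|g_j-\xi_j|^2=O_p(\kappa^{-1})+o_p(1).
$$

### 3.2 Limits to Inference when the Degree of Heterogeneity Is Known

Necessity already holds in a simple design. There is one individual-level regressor $x_{1ij}$, one group-level regressor $d_j$, and a constant. The two regressors are independent fair Bernoulli variables, independent of the group effects. The instruments are the demeaned $x_{1ij}$, $d_j$ and the constant. Let $\theta$ be either the coefficient on $x_{1ij}$, with $v=v_F$, or the coefficient on $d_j$, with $v=v_S$.

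**Theorem 1 (Necessity).** *Fix $\tau$, $s$ and a sequence $(m,n,\sigma)$ with $\sigma$ bounded. Call a sequence of models admissible if it has the design above, has heterogeneity $\sigma$, and satisfies (1) and Assumptions 1–5.*

*(i) Suppose that $\mathfrak b_1(\bar\sigma)\ne o(v)$, and fix $C_0>0$. There are two admissible sequences such that no estimator satisfies $(\hat\theta-\theta)/\varsigma\to_dN(0,1)$ under both. Here $\varsigma\le C_0v$ is any nonrandom scale, which may depend on the model.*

*(ii) If $\mathfrak b_1(\bar\sigma)\ne O(v)$, there are two admissible sequences such that no estimator satisfies $\hat\theta-\theta=O_p(v)$ under both.*

Two mechanisms are at work. Group effects of size $\sigma$ can hide the phase of a small oscillation in the density, which gives the term $\bar\sigma^{s+1}$. They can also be related, through their $k$th power, to a narrow feature of the density near the quantile, which gives the $k$th term of the sum. Since $k(s+1-k)/(2k-1)$ is strictly convex in $k$, each of the $s+1$ terms dominates on some range of $\sigma$.

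### 3.3 Adaptive Estimation and Inference

Let $\hat g_j=n^{-1}\sum_iz_{ij}(\hat y_{ij}-x_{ij}'\hat\delta)$. The clustered variance estimator is
$$
\hat\Omega(\tau,\tau')=\frac1m\sum_j\hat g_j(\tau)\hat g_j(\tau')',\qquad \hat\Sigma(\tau,\tau')=\frac1m\hat G(\tau)\hat\Omega(\tau,\tau')\hat G(\tau')'.
$$

**Theorem 2 (Adaptive asymptotic distribution).** *Let (1) and Assumptions 1–5 hold at each $\tau$ in a finite set $\mathcal T$, and let $\kappa\to\infty$. Suppose that the correlation matrix of $(\Sigma(\tau,\tau'))_{\tau,\tau'\in\mathcal T}$ converges to $H$.*

*(i) If $\mathfrak b_\kappa(\bar\sigma)=o(v_F)$ at each $\tau\in\mathcal T$, then*
$$
\left(\operatorname{diag}(\Sigma(\tau))^{-1/2}\{\hat\delta(\tau)-\delta(\tau)\}\right)_{\tau\in\mathcal T}\to_dN(0,H).
$$

*(ii) If $\mathfrak b_\kappa(\bar\sigma)=o(v_S)$ and $\hat G=O_p(1)$ at each $\tau\in\mathcal T$, the same convergence holds for the subvector of slow coefficients.*

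*(iii) In either case, $\hat\Sigma_{ll'}(\tau,\tau')=\Sigma_{ll'}(\tau,\tau')+o_p\big(\sqrt{\Sigma_{ll}(\tau)\Sigma_{l'l'}(\tau')}\big)$.*

*If instead $\kappa=1$ and the growth condition in (i) or (ii) holds with $O$ in place of $o$, the corresponding coefficients satisfy $\hat\delta_l-\delta_l=O_p(v_l)$.*

The condition $\hat G=O_p(1)$ is automatic when $L=K$ or $L_1=0$.

**Remark 1 (The two theorems match).** We have $\mathfrak b_1\le\mathfrak b_\kappa\le\kappa^s\mathfrak b_1$. Hence, whenever $\mathfrak b_1(\bar\sigma)=o(v)$, Theorem 2 applies with some $\kappa\to\infty$. A choice made in advance, such as $\kappa=\log\log n$, costs at most a factor $\kappa^{2s}$ in the admissible $m$. It costs nothing when $\sigma=0$ or $\sigma\ge\kappa n^{-s/(2s-1)}$.

MP state their theorem for the quantile process. Our estimator has the same linear term $G\bar\xi$ as theirs, and it inherits any continuous weak limit of that term.

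**Proposition 1 (Quantile process).** *Let (1), Assumptions 1–5 and $\mathfrak b_\kappa(\bar\sigma)=o(v_F)$ hold uniformly on a compact interval $\mathcal T\subset(0,1)$. Let $m\le n^C$ and $\kappa=n^\epsilon$, with $0<\epsilon\le1/(8s)$. Suppose that $m\le n^s$, or that the moment bound in Assumption 4 holds for every $p$. Write $[\tau]$ for the point nearest to $\tau$ in a grid on $\mathcal T$ with spacing $1/(mn)$. Then*
$$
\sup_{\tau\in\mathcal T}\left|\Gamma([\tau])\left\{\hat\delta([\tau])-\delta(\tau)-\hat G([\tau])\bar\xi([\tau])\right\}\right|=o_p(v_F).
$$
*Suppose further that $\sup_\tau|\Lambda\bar\xi|=O_p(v_F)$ and that $\operatorname{diag}(\Sigma)^{-1/2}G\bar\xi\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal T)$, where $\mathbb G$ has continuous paths. Then $\operatorname{diag}(\Sigma([\cdot]))^{-1/2}\{\hat\delta([\cdot])-\delta(\cdot)\}\rightsquigarrow\mathbb G$.*

The growth condition in Proposition 1 is automatic when $m\le n^s$, which includes the whole range treated by MP.

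## 4 Grouped Data and Traditional Panel Estimators

**Group-level treatments.** Consider an exactly identified second stage with $s=1$. When $\sigma$ is known to be bounded away from zero, Theorem 2 of MP allows $m=o(n^2/\log^2n)$ for the slow coefficients. Their adaptive theorem allows $m=o(n/\log^2n)$. Our Theorem 2 always allows $m=o\{(1+n\sigma^2)n\log^2n\}$, without knowledge of $\sigma$. The table in Section 1 also shows that the admissible $m$ is not monotone in $\sigma$. It is smallest for $\sigma$ between $(n\log n)^{-1/2}$ and $n^{-1/2}$.

**Fixed and random effects.** For a fast coefficient, $m=o\{n^s(\log n)^{s+1}\}$ suffices for every $\sigma$. For $s\le3$, this exceeds the ranges of Chiang and Wu (2026) by a logarithmic factor in general, and the gain is polynomial when $\sigma\le n^{-1/2-\epsilon}$. For $s\ge4$ it passes $n^3$ for every $\sigma$. Their estimator differs from ours, and they need no moment conditions on the effects.

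Efficient GMM is covered as well. If the eigenvalues of $n\Lambda\Omega\Lambda$ are bounded away from zero, equation (12) below shows that $(n\hat\Omega)^{-1}$, computed from a first-round estimate, satisfies Assumption 5(ii).

## 5 Conclusion

The number of groups compatible with centered Gaussian inference is determined jointly by the smoothness of the density and the variance of the group effects. We have identified the boundary and reached it by changing only the first stage.

The results are asymptotic and use independence within groups. The order $s$ is chosen by the user, and the number of folds grows very quickly with it. For $s\ge2$ the estimator therefore establishes what is attainable, and a practical implementation would need fewer folds.

## Appendix A Proofs

All bounds are for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We use two standard inequalities, for $p\ge2$.

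- **Bernstein.** The mean of $N$ centered i.i.d. vectors, bounded by $M$ and with second moment at most $V$, has $L^p$ norm at most $C_p(\sqrt{V/N}+M/N)$.
- **Marcinkiewicz–Zygmund (MZ).** For independent centered $X_j$, we have $\|m^{-1}\sum_jX_j\|_p\le C_pm^{-1/2}(m^{-1}\sum_j\|X_j\|_p^2)^{1/2}$.

By Assumptions 2 and 3, $\Psi_j(\beta_j)=0$ and the eigenvalues of $B_j$ lie in $[c,C]$. The derivatives of $\Psi_j$ of orders $0,\dots,s$ are bounded and Lipschitz.

In Sections A.1–A.4 we fix $q$ and let $\mathcal F$ be generated by all $\omega_j$ and by folds $q$ and $q+1$ of all groups. Put $r_j=|\beta_j-R_j\tilde\delta|$ and
$$
\bar r_p=\Big(\frac1m\sum_jr_j^p\Big)^{1/p},\qquad \bar\alpha_p=\Big(\frac1m\sum_j|\alpha_j|^p\Big)^{1/p},\qquad e_0=v_F\log n.
$$

### A.1 Lemma 2: The pilots

Call group $j$ *good* if $|\tilde\beta_j-\beta_j|\le\rho$ and $|\tilde B_j-B_j|\le Cn^{-1/4}$. For a good group, $|A_j-B_j^{-1}|\le Cn^{-1/4}$.

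**Lemma 2.** *(i) Each group is good w.o.p., uniformly in $j$.*

*(ii) The event $\mathcal E=\{\lambda_{\min}(m^{-1}\sum_jE_jx_{ij}x_{ij}')\ge c\}$ has probability tending to one. On $\mathcal E\cap\{\bar\alpha_1\le c\}$, we have $|\tilde\delta-\delta|\le C\bar\alpha_1+e_0$ w.o.p.*

*Proof.* Consider a quantile regression on $M$ independent observations with bounded regressors, and let $\hat\Psi$ be its empirical score. Half-spaces form a VC class, so symmetrization gives $E\sup_b|\hat\Psi(b)-E\hat\Psi(b)|\le CM^{-1/2}$. By the bounded differences inequality, this supremum is below $ct$ with probability at least $1-Ce^{-c'Mt^2}$.

Suppose that $u'E\hat\Psi(b+tu)\ge ct$ for all unit vectors $u$. With the same probability, $u'\hat\Psi(b+tu)>0$ for all such $u$. Since $\hat\Psi$ is a subgradient of the convex objective, every minimizer then lies within $t$ of $b$.

(i) Condition on $\omega_j$. We have $u'\Psi_j(\beta_j+tu)\ge ct-Ct^2$, so we may take $t=\rho$. Given a value of $\tilde\beta_j$ within $\rho$ of $\beta_j$, the bias of $\tilde B_j$ is $O(n^{-1/4})$. Its fluctuation has $L^p$ norm $O(n^{-3/8})$ for every $p$. Markov's inequality gives the claim.

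(ii) Let $S_{XX}=(mn)^{-1}\sum x_{ij}x_{ij}'$. The Cauchy–Schwarz inequality gives $|S_{ZX}u|^2\le Cu'S_{XX}u$. Also $S_{XX}-m^{-1}\sum_jE_jx_{ij}x_{ij}'=o_p(1)$. Assumption 5(i) therefore implies $P(\mathcal E)\to1$.

Now condition on all $\omega_j$. Since $x_{ij}'\delta=\tilde x_{ij}'\beta_j-\alpha_j$ and the density is bounded, the pooled score satisfies $u'E\hat\Psi(\delta+tu)\ge ct-Ct^2-C\bar\alpha_1$ on $\mathcal E$. Take $t=C'\bar\alpha_1+e_0$ with $C'$ large. Then $Mt^2\ge(\log n)^2/J$. ∎

### A.2 Lemma 3: The recursion

In this section and the next, expectations and norms are conditional on $\mathcal F$, and we drop $j$. Let $t^*=\beta_j-b_0$ and $D_k=E\hat D_k$. Let $\bar\psi=\hat\Psi(\beta_j)$ be computed on the same score fold as the $\hat D_k$. Put $p_s=s^{4s}+1$, so that $p_1=2$.

**Lemma 3.** *Consider a good group. Let $r\ge|t^*|$, $u=1+r\sqrt n$ and $\epsilon\in[n^{-1/4},1]$. Suppose that the coefficients in (3) satisfy, for every $p$,*
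$$
|D_k|\le C\ \ (0\le k\le s),\qquad |D_0|\le Cr,\qquad |D_1-B|\le C(n^{-1/4}+r),\tag{4}
$$
$$
\|\hat D_0-D_0-\bar\psi\|_p\le C_p\epsilon\,u\,n^{-1/2},\qquad \|\hat D_k-D_k\|_p\le C_p\epsilon\,n^{(k-1)/2}\ \ (k\ge1).\tag{5}
$$
*Write $D(t)=\sum_kD_k[t,\dots,t]$ and $T=T_{4s}$. Then*
$$
|ET-t^*|\le\begin{cases}C\{|D(t^*)|+rn^{-s}+r^{4s+1}\}&\text{if } r\le1,\\ Cr&\text{if } r>1.\end{cases}
$$
*Moreover, with $\bar\psi$ from the last step, $\|T-ET+B^{-1}\bar\psi\|_p\le C_p\epsilon\,u^{p_s}n^{-1/2}$.*

*Proof.* By independence and multilinearity, $t_l=ET_l$ obeys the exact recursion $t_{l+1}=t_l-AD(t_l)$. By (4) and induction, $|t_l|\le C\min(r,1)$ for $l\le4s$. This settles the case $r>1$.

For $r\le1$ we have $D(t_l)-D(t^*)=D_1(t_l-t^*)+O(r|t_l-t^*|)$. Hence
$$
|t_{l+1}-t^*|\le C(n^{-1/4}+r)|t_l-t^*|+C|D(t^*)|.
$$
Iterating $4s$ times from $|t_0-t^*|\le r$ gives the bias bound.

Next, $\|\hat D_0\|_p\le C_pun^{-1/2}$ and $\|\hat D_k\|_p\le C_pn^{(k-1)/2}$ for $k\ge1$. Independence and induction give $\|T_l\|_p\le C_pu^{s^l}n^{-1/2}$. With $l=4s-1$,
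$$
\begin{aligned}
T+B^{-1}\bar\psi+AD_0={}&(I-A\hat D_1)T_l^{(1)}-A\sum_{k\ge2}\hat D_k[T_l^{(1)},\dots,T_l^{(k)}]\\
&-A(\hat D_0-D_0-\bar\psi)-(A-B^{-1})\bar\psi .
\end{aligned}
$$
Here $\|I-A\hat D_1\|_p\le C_p\epsilon u$, and $\|\hat D_k\|_p\le C_p\epsilon n^{(k-1)/2}$ for $k\ge2$. Each term on the right therefore has norm at most $C_p\epsilon u^{p_s}n^{-1/2}$. Centering at most doubles the bound. ∎

### A.3 Lemma 4: The two versions

Let $\bar\phi_{j,q}$ be the mean of $\phi_{ij}$ over fold $q$. For each version separately, write
$$
\hat\beta_{jq}-\beta_j=\bar\phi_{j,q+2}+\mu_j+\varepsilon_j,
$$
where $\mu_j$ is $\mathcal F$-measurable and $E[\varepsilon_j\mid\mathcal F]=0$.

**Lemma 4.** *(i) For a good group, the pooled version satisfies*
$$
|\mu_j|\le C\mathfrak b_\kappa(r_j),\qquad \|\varepsilon_j\|_p\le C_p(\kappa n)^{-1/2}(1+r_j\sqrt n)^{p_s}.
$$

*(ii) For a good group, the local version satisfies $|\mu_j|\le Ch^{s+1}$ and $\|\varepsilon_j\|_p\le C_p(\kappa n)^{-1/2}$.*

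*(iii) For any group, the pooled version satisfies $|\mu_j|\le n^Cr_j$ and $|\varepsilon_j|\le n^C$.*

*Proof.* We first study the coefficients without the correction (2). Let $f$ be the conditional density. By Taylor's theorem and the moments of $U_k$,
$$
E\left[w^{-k}U_k\{(y-\tilde x'b_0)/w\}\mid\tilde x\right]=f^{(k-1)}(\tilde x'b_0\mid\tilde x)+O(w^{s+1-k}).
$$
Thus $D_k=\nabla^k\Psi(b_0)/k!+O(w_k^{s+1-k})$ for $k\ge1$, and $D_0=\Psi(b_0)$. This gives (4). It also gives, for $P=E\hat P$,
$$
|P(t)-\Psi(b_0+t)|\le C\Big(|t|^{s+1}+\sum_{k=1}^s|t|^kw_k^{s+1-k}\Big).\tag{6}
$$
The summands of $\hat D_k$ are bounded by $Cw_k^{-k}$ and have second moment at most $Cw_k^{1-2k}$. Since $nw_k\ge1$, Bernstein's inequality gives
$$
\|\hat D_k-D_k\|_p\le C_p(nw_k^{2k-1})^{-1/2}.\tag{7}
$$
Likewise, $E|\psi(b)-\psi(b')|^2\le C|b-b'|$ implies
$$
\|(\hat\Psi-\Psi)(b)-(\hat\Psi-\Psi)(b')\|_p\le C_p\left(\sqrt{|b-b'|/n}+1/n\right).\tag{8}
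$$

(i) Take $r=r_j$. By (7) and (8), condition (5) holds with $\epsilon=\kappa^{-1/2}$. Since $\Psi(b_0+t^*)=0$, (6) gives $|D(t^*)|\le C\mathfrak b_\kappa(r)$. Apply Lemma 3, noting that $rn^{-s}$ and $r^{s+1}$ are both at most $\mathfrak b_\kappa(r)$.

(ii) Take $r=\rho$, and let $\mathcal R(t)=\Psi(b_0+t)-P(t)$. On the ball $\mathbb B=\{|t|\le2\rho\}$, (6) gives $|\mathcal R|\le C\rho^{s+1}$. The $s$th derivative of $\mathcal R$ is Lipschitz on $\mathbb R^d$ with a bounded constant, because $P$ has degree at most $s$. The score and weight folds are independent, so the corrected mean polynomial satisfies
$$
D(t^*)=\int_{\mathbb B}\mathcal R(t)\,E\hat\pi(t)\,dt-\mathcal R(t^*).
$$

For real $z$ with $z^2\le N$, we have $(1+\mathrm iz/N)^N=e^{\mathrm iz}+O(z^2/N)$. Apply this to $z=\lambda'\Psi(b_0+t)$, which is $O(\rho/h)=n^{o(1)}$ for $t\in\mathbb B$ and $|\lambda|\le1/h$. We also have $\Psi(b_0+t)=B(t-t^*)+O(\rho^2)$ and $\det\tilde B=\det B+O(n^{-1/4})$, and $\mathcal K$ is bounded and Lipschitz. Uniformly on $\mathbb B$, it follows that
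$$
E\hat\pi(t)=\pi_0(t)+O(h^{-d}n^{-1/4}),\qquad \pi_0(t)=h^{-d}\det B\;\mathcal K\{B(t-t^*)/h\}.
$$
Replacing $E\hat\pi$ by $\pi_0$ changes the integral by at most $\rho^{s+1}n^{-1/4+o(1)}=o(h^{s+1})$. Extending it from $\mathbb B$ to $\mathbb R^d$ changes it by less than any power of $1/n$. This follows from $|\mathcal R(t)|\le C(1+|t|^s)$, $\rho/h\ge\log^3n$ and the decay of $\mathcal K$.

Because $\vartheta=1$ near zero, $\pi_0$ integrates to one and all its moments about $t^*$ of positive order vanish. A Taylor expansion of $\mathcal R$ at $t^*$ now gives $|D(t^*)|\le Ch^{s+1}$. The mean of (2) is therefore $O(\rho^{s+1})$, so (4) still holds.

For the fluctuations, the product in $\hat\pi$ has modulus at most $\exp\{\bar x^2/(2Nh^2)\}=n^{1/10}$. Hence $|\hat\pi|\le Ch^{-d}n^{1/10}$. By (6)–(8), $\|\hat\Psi(b_0+t)-\hat P(t)\|_p\le n^{-3/4+o(1)}$ on $\mathbb B$. Minkowski's inequality then bounds the $L^p$ norm of (2) by $n^{-1/2-3/20+o(1)}$.

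Together with (7) and (8), this gives (5) with $\epsilon=n^{-1/7}$. Lemma 3 yields the claim, since $u=n^{o(1)}$, $\kappa\le n^{1/8}$ and $\rho n^{-s}+\rho^{4s+1}=o(h^{s+1})$.

(iii) In every group, $|A|\le Cn$ and $|\hat D_k|\le Cn^k$, so $|T_{4s}|\le n^C$. Also $|D_k|\le C$ and $|D_0|\le C\min(r_j,1)$. The recursion for the means gives $|ET_{4s}|\le n^Cr_j$. ∎

### A.4 Proof of Lemma 1: Sample moments

Let $\Pi_{jq}$ be the mean of $z_{ij}\tilde x_{ij}'$ over fold $q$. It is bounded and $\mathcal F$-measurable. By Assumption 1, its entries are sums of products of at most two bounded fold means, so $\|\Pi_{jq}-\Pi_j\|_p\le C_pn^{-1/2}$. Restoring the index $q$ on $\mu_j$ and $\varepsilon_j$,
$$
g_j-\xi_j=\frac1J\sum_q\left\{\Pi_{jq}(\mu_{jq}+\varepsilon_{jq})+(\Pi_{jq}-\Pi_j)\bar\phi_{j,q+2}\right\}.\tag{9}
$$
The last terms in braces are centered, independent across groups, and $O(1/n)$ in every $L^p$. They are negligible for both claims. We bound the other terms for a fixed $q$ and each version, and then determine which version is selected.

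*Step 1: the local version, when $m\le n^{s+2}$.* All groups are good w.o.p. Lemma 4(ii) and MZ give
$$
\frac1m\sum_j\Pi_{jq}(\mu_j+\varepsilon_j)=O_p(h^{s+1}+\kappa^{-1/2}v_F),\qquad \frac nm\sum_j|\mu_j+\varepsilon_j|^2=O_p(\kappa^{-1})+o_p(1).
$$
This suffices if $m\le n^s$, since then $h^{s+1}\le Cv_F/\log n$. It also suffices if $\sigma\ge c_1h$ for a fixed $c_1>0$, since then $h\le C\bar\sigma$.

*Step 2: the pooled version, when $m>n$ and $\sigma\le C_1h$ for a fixed $C_1$.* For any $\sigma$, Assumption 4 and Chebyshev's inequality show that, with probability tending to one,
$$
\sigma/2\le\bar\alpha_2\le2\sigma,\qquad \Big|\frac1m\sum_j\bar z_j\alpha_j\Big|\le\sigma m^{-1/4}.\tag{10}
$$
In the present case $\sigma\le C\bar\sigma$ and $e_0=o(h)$. By Lemma 2(ii),
$$
\bar r_p\le C(\bar\alpha_p+e_0)=O_p(\bar\sigma+e_0)=O_p(h).\tag{11}
$$
This holds for $p\le4$ if $s=1$ and for all $p$ otherwise. In particular it holds for $p=2s+2$ and $p=2p_s$. Since $e_0$ and all $w_k$ are at most $n^{-1/2}$, we also have $\mathfrak b_\kappa(e_0)\le Ce_0n^{-1/2}\le v_F/\log n$.

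For the good groups, Lemma 4(i) gives
$$
\Big(\frac1m\sum_{j\text{ good}}|\mu_j|^2\Big)^{1/2}\le C\mathfrak b_\kappa(\bar r_{2s+2}),\qquad \frac1m\sum_{j\text{ good}}E[|\varepsilon_j|^2\mid\mathcal F]=O_p\Big(\frac1{\kappa n}\Big).
$$
Let $\varpi$ be the fraction of groups that are not good. By Lemma 2(i) and Markov's inequality, $\varpi=O_p(n^{-a})$ for every $a$, however large $m$ is. By Lemma 4(iii), these groups add at most $n^C\varpi^{1/4}\bar r_4$ and $n^C\varpi$ to the two quantities. These additions are absorbed, because $n^{-s}r\le\mathfrak b_\kappa(r)$.

By (11), $\mathfrak b_\kappa(\bar r_{2s+2})=O_p\{\mathfrak b_\kappa(\bar\sigma)+v_F/\log n\}$, which is also $o_p(n^{-1/2})$. Both claims follow, as the $\varepsilon_j$ are conditionally independent and centered.

*Step 3: selection.* If $m\le n^s$, Step 1 applies. If $m>n^{s+2}$, then $v_S=o(h^{s+1})$. The hypothesis $\mathfrak b_\kappa(\bar\sigma)=O(v_S)$ then forces $\sigma=o(h)$, and Step 2 applies.

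In the remaining range all groups are good w.o.p. Given $\mathcal F$, the vectors $\check\beta_j^{(2)}$ and $\check\beta_j^{(3)}$ are independent. They have a common mean $\beta_j+O(\rho n^{-1/4})$ and fluctuations that are $O(n^{-1/2})$ in every $L^p$. Hence $V_0=E[\hat V\mid\mathcal F]$ satisfies $|\sqrt{V_0}-\bar r_2|=o(h)$. By MZ, $\|\hat V-V_0\|_p\le C_pm^{-1/2}(V_0+1/n)$ conditionally. Since $m>n$, it follows that w.o.p.
$$
\hat V=\bar r_2^2\{1+o(1)\}+o(h^2).
$$

If $\sigma<c_1h$ with $c_1$ small, then (10) and (11) give $\bar r_2\le h/2$, and the pooled version is selected.

For the opposite direction, use the identity
$$
\frac1{mn}\sum_{i,j}z_{ij}\tilde x_{ij}'(\beta_j-R_j\tilde\delta)=\frac1m\sum_j\bar z_j\alpha_j-S_{ZX}(\tilde\delta-\delta).
$$
With (10) and Assumption 5(i), it gives $|\tilde\delta-\delta|\le C(\bar r_2+\sigma m^{-1/4})$. Since $\bar\alpha_2\le\bar r_2+C|\tilde\delta-\delta|$, we obtain $\bar r_2\ge c\sigma$. So the local version is selected if $\sigma>C_1h$ with $C_1$ large.

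When $c_1h\le\sigma\le C_1h$, Steps 1 and 2 both apply and the selection does not matter. Summing over the $J$ values of $q$ completes the proof. ∎

### A.5 Proof of Theorem 2: Adaptive asymptotic distribution

Let $\hat X=\Lambda S_{ZX}\Gamma^{-1}$. This is $S_{ZX}$ with its lower-left block multiplied by $v_F/v_S\le1$. It is bounded, and its singular values are bounded away from zero with probability tending to one. With $\tilde V=\Lambda^{-1}\hat W\Lambda^{-1}$,
$$
\Gamma\hat G\Lambda^{-1}=(\hat X'\tilde V\hat X)^{-1}\hat X'\tilde V=\Gamma G\Lambda^{-1}+o_p(1),\qquad |\Gamma G\Lambda^{-1}|\le C.
$$

The vectors $\sqrt n\Lambda\xi_j$ are independent and centered. The fast components of $\bar z_j$ vanish, so $|\sqrt n\Lambda\bar z_j\alpha_j|\le C|\alpha_j|/\sqrt{n^{-1}+\sigma^2}$. Hence the average fourth moment of $\sqrt n\Lambda\xi_j$ is bounded, and $\Lambda\bar\xi=O_p(v_F)$. It follows that
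$$
\hat\delta_l-\delta_l=(G\bar\xi)_l+o_p(v_l)+\{\hat G(\bar g-\bar\xi)\}_l .
$$
The last term is $O_p(1)\,(v_l/v_F)|\bar g-\bar\xi|$ in general, and $O_p(1)\,|\bar g-\bar\xi|$ if $\hat G=O_p(1)$. By Lemma 1 it is $o_p(v_l)$ for the coefficients in (i) and (ii). It is $O_p(v_l)$ under the conditions of the final assertion, which proves that assertion.

By Assumption 5(iii), each $\Sigma_{ll}^{-1/2}(G\bar\xi)_l$ is a bounded linear function of $m^{-1/2}\sum_j\sqrt n\Lambda\xi_j$. Lyapunov's theorem and the Cramér–Wold device give (i) and (ii).

For (iii), let $S_j=n^{-1}\sum_iz_{ij}x_{ij}'$. Then
$$
\sqrt n\Lambda(g_j-\hat g_j)=(\Lambda S_j\Gamma^{-1})(\Gamma\hat G\Lambda^{-1})\sqrt n\Lambda\bar g .
$$
The first factor is bounded uniformly in $j$ by Assumption 5(i), and $\sqrt n\Lambda\bar g=o_p(1)$. Lemma 1 thus gives $nm^{-1}\sum_j|\Lambda(\hat g_j-\xi_j)|^2=o_p(1)$. The Cauchy–Schwarz and Chebyshev inequalities yield
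$$
n\Lambda(\tau)\{\hat\Omega(\tau,\tau')-\Omega(\tau,\tau')\}\Lambda(\tau')=o_p(1).\tag{12}
$$
Consequently $\Gamma(\tau)(\hat\Sigma-\Sigma)(\tau,\tau')\Gamma(\tau')=o_p(v_F^2)$, and Assumption 5(iii) gives the claim. ∎

### A.6 Proof of Proposition 1: Quantile process

We show that the first bound of Lemma 1 holds simultaneously on the grid. The event $\mathcal E$ and the lower bound on the singular values of $S_{ZX}$ do not involve $\tau$. Since $m\le n^C$, all groups are good w.o.p. at each $\tau$.

The group effects enter Section A.4 only when $m>n^s$, and in that case all their moments are controlled. MZ and Markov's inequality then show that (10) and $\bar\alpha_p\le C_p\sigma$ hold w.o.p.

On these events, the centered part of the average of (9) has $L^p$ norm at most $C_p\kappa^{-1/2}v_F$ for every $p$. This holds for each version in the range of $\sigma$ where Section A.4 uses it. As $\kappa=n^\epsilon$, that part is at most $\kappa^{-1/4}v_F$ w.o.p. A union bound over the polynomially many grid points gives $\sup_\tau|(\bar g-\bar\xi)([\tau])|=o_p(v_F)$.

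By Assumption 3, the conditional quantile (1) is Lipschitz on $\mathcal T$. So is $\delta(\cdot)$, because $E[S_{ZX}]\delta(\tau)=(mn)^{-1}\sum_{i,j}E[z_{ij}\tilde x_{ij}'\beta_j(\tau)]$. Hence $\delta([\tau])-\delta(\tau)=O(1/(mn))$. Since $\Gamma\hat G\Lambda^{-1}=\Gamma G\Lambda^{-1}+o_p(1)$ uniformly, the first claim follows, and $\hat G$ may be replaced by $G$ in the second. Weak convergence to a continuous limit implies asymptotic equicontinuity, which allows us to replace $[\tau]$ by $\tau$ in the linear term. ∎

### A.7 Proof of Theorem 1: Necessity

Let $\chi_{ij}\in\{0,1\}$ be the regressor whose coefficient is $\theta$. We may assume $\sigma>0$, and it is enough to work along a subsequence. We construct two kinds of pairs of models. For a pair, $\Delta$ is the difference between the two values of $\theta$, and $\mathrm{TV}$ is the total variation distance between the laws of the data.

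Assumptions 1, 2 and 5(i)–(ii) hold by design, with $\hat W=\Lambda^2$. For Assumption 5(iii), the two parts of $\xi_j$ are uncorrelated. The first has variance at least $cn^{-1}I_3$, and the second has variance at least $c\sigma^2\operatorname{diag}(0,1,1)$. Thus $n\Lambda\Omega\Lambda\ge cI_3$, which suffices because the model is exactly identified. Assumptions 3 and 4 will be clear from the constructions.

**Construction I: a hidden phase.** Let $h_0=\min\{\sigma,(n\log(mn))^{-1/2}\}$. We construct a pair with
$$
\Delta\ge ch_0^{s+1},\qquad \mathrm{TV}\to0.\tag{13}
$$

Fix an even Schwartz density with unit variance and compactly supported Fourier transform. A rescaled square of the Fourier transform of an even bump function will do. Let $\alpha_j$ have this density scaled by $\sigma$, and call the result $\nu$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\Phi^{-1}(\tau)$. Choose $b\in[ch_0,2ch_0]$ with $\cos(z/b)=1$, and put $T=1/(2b)$. Take $c$ so small that the spectrum of $\nu$ lies in $[-T,T]$ and $T^2/n\ge8\log(mn)$.

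In the two models, $y_{ij}-\alpha_j$ has conditional density
$$
\varphi(u)\{1\pm\chi_{ij}b^s\sin(u/b)\}.
$$
These densities satisfy Assumption 3, and (1) holds because $\chi$ is binary. Integration by parts gives $\int_{-\infty}^z\varphi(u)\sin(u/b)\,du=-b\varphi(z)+O(b^2)$. Hence $\Delta\ge cb^{s+1}$.

Condition on the regressors of one group, and expand
$$
\prod_{i=1}^n\{1+\chi_ib^s\sin(y_i/b-t)\}=\sum_{|l|\le n}c_l(y)e^{-\mathrm ilt}.
$$
The left side is nonnegative, so $|c_l|\le c_0$. The coefficient $c_0$ is the average over $t$, so it depends on $y$ only through $y-\bar y\mathbf 1$. Under $y\sim N(0,I_n)$, we have $Ec_0\le(1+e^{-1/(2b^2)})^n\le3$.

Given $\alpha_j=a$, the two models correspond to $t=a/b$ and $t=a/b+\pi$. Under $N(a\mathbf 1,I_n)$, the mean $\bar y\sim N(a,1/n)$ is independent of $y-\bar y\mathbf 1$, whose law does not involve $a$. Integrating over $a$, the $L^1$ distance between the two densities of $y$ is therefore at most
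$$
6\sum_{l\text{ odd},\,|l|\le n}\big\|\varphi_{1/n}*(\nu\,e^{-\mathrm il\,\cdot/b})\big\|_{L^1},
$$
where $\varphi_{1/n}$ is the $N(0,1/n)$ density.

For $l\ne0$, the spectrum of $\nu e^{-\mathrm il\cdot/b}$ avoids $(-T,T)$. We may thus alter the multiplier $e^{-\lambda^2/(2n)}$ on that interval. Replace it on $[0,T]$ by its tangent at $T$, and extend it evenly. The result is continuous, convex on $(0,\infty)$, and vanishes at infinity.

By Pólya's criterion, such an even function is the Fourier transform of a positive measure. The mass of that measure is the value at zero,
$$
(1+T^2/n)e^{-T^2/(2n)}\le2(mn)^{-2}.
$$
This bounds each norm in the sum. Adding over groups gives $\mathrm{TV}\le C/(mn)$, which proves (13).

**Construction II: a hidden dependence.** Fix $k\in\{1,\dots,s\}$, and let $w=n^{-k/(2k-1)}$ and $c_k=k!\,k^{-k/2}/2$. Let $b=tw$ with $0<t\le1$, and suppose that $\sigma=o(b)$. For any $0<\Delta\le c_k\sigma^kb^{s+1-k}$ we construct a pair with
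$$
\mathrm{TV}\le C\sqrt t\,\Delta/v_F,\tag{14}
$$
where $C$ does not depend on $t$ or $\Delta$.

Put $\lambda=\Delta/(c_k\sigma^k)\le b^{s+1-k}$. Each group draws signs $\zeta,\epsilon_1,\dots,\epsilon_k$, and its effect is $a=\sigma k^{-1/2}\sum_l\epsilon_l$.

- In model 0, the signs are uniform and $\theta=0$.
- In model 1, they have probabilities $2^{-k-1}(1-\frac12\zeta\epsilon_1\cdots\epsilon_k)$ and $\theta=\Delta$.

In both models, $a$ has mean zero and variance $\sigma^2$.

Let $F_0$ be a smooth distribution function with bounded derivatives and with $F_0(y)=\tau+y$ on an interval around zero. Let $\eta$ be smooth, supported in that interval, and equal to one near zero. With $e=\theta+\zeta\lambda(a+\theta)^k$, the conditional distribution function of the outcome is
$$
F(y\mid\chi)=F_0(y)-(a+\chi e)\eta(y)+\chi\zeta\lambda y^k\eta(y/b).
$$
The derivatives of the last term of order $l\le s+1$ are $O(b^{s+1-l})$. So $F$ is a distribution function and Assumption 3 holds. Since $|a|+|\theta|=o(b)$, direct substitution gives $F(a+\chi\theta\mid\chi)=\tau$. This is (1). Note also that $|e|\le C\Delta$.

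If $\chi$ is the group-level regressor, condition on it. Relative to the reference law under which $y\sim F_0$ independently of $\chi$, one observation has density $1+u$, where
$$
u=a\,u_1+e\,u_2+\zeta u_3,\qquad u_1=-\eta',\quad u_2=-\chi\eta',\quad u_3=\chi\lambda\{y^k\eta(y/b)\}'.
$$
Each $u_l$ has mean zero under the reference law, and $\|u_3\|_2\le C\lambda b^{k-1/2}$.

Let $E_0$ and $E_1$ denote averages over the signs in the two models. The likelihood ratios of one group are $\mathcal L_0=E_0\prod_i\{1+u(\chi_i,y_i)\}$ and the analogous $\mathcal L_1$. Expanding the product and using orthogonality,
$$
\|\mathcal L_1-\mathcal L_0\|_2\le\sum_{l\ge1}\frac{n^{l/2}}{\sqrt{l!}}\,\|E_1u^{\otimes l}-E_0u^{\otimes l}\|_2 .
$$
Expand $u^{\otimes l}$ into $3^l$ words in $u_1,u_2,u_3$. After multiplication by $n^{l/2}$, a word with coefficient $a^{l_1}e^{l_2}\zeta^{l_3}$ contributes at most $2X_1^{l_1}X_2^{l_2}X_3^{l_3}$, where
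$$
X_1=C\sigma\sqrt n,\qquad X_2=C\Delta\sqrt n,\qquad X_3=C\lambda b^{k-1/2}\sqrt n .
$$
All three are at most $Cb\sqrt n$. They therefore tend to zero and are at most $Ct$.

Two kinds of words cancel. Under uniform signs, $\epsilon_1\cdots\epsilon_k$ is orthogonal to polynomials in $a$ of degree below $k$. Hence the words with $l_2=0$ cancel unless $l_1\ge k$ and $l_3\ge1$. The one-letter word with coefficient $e$ also cancels, because $E_0e=0$ and
$$
E_1e=\Delta-\tfrac12\lambda\,k!\,(\sigma/\sqrt k)^k=0 .
$$
Since $\sum_l3^l/\sqrt{l!}<\infty$ and $n^kb^{2k-1}=t^{2k-1}$, we conclude that
$$
\|\mathcal L_1-\mathcal L_0\|_2\le C\{X_1^kX_3+X_2(X_1+X_2+X_3)\}\le C\sqrt{nt}\,\Delta .
$$

It remains to bound $\mathcal L_0$ from below. Pair each vector of signs with its negative, and let $u$ and $u^-$ be the corresponding perturbations. Then $|u+u^-|\le C\Delta\le C/n$ and $|uu^-|\le Cb^2\le C/n$. The arithmetic–geometric mean inequality gives $\mathcal L_0\ge(1-C/n)^{n/2}\ge c$.

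The chi-squared divergence for one group is thus at most $Cnt\Delta^2$. It bounds the Kullback–Leibler divergence, which adds over groups. Pinsker's inequality gives (14).

**Conclusion.** We first compare $h_0$ with $\bar\sigma$. If $m\le n^{2s+2}$, then $h_0\asymp\bar\sigma$. If $m>n^{2s+2}$, then
$$
\{n\log(mn)\}^{-(s+1)/2}/v\ge cm^{1/4}(\log m)^{-(s+1)/2}\to\infty .
$$
So in Construction I, $\Delta/v$ stays away from zero whenever $\bar\sigma^{s+1}/v$ does, and diverges whenever $\bar\sigma^{s+1}/v$ does.

(i) Suppose that an estimator has the stated limit under both members of a pair with $\Delta\ge\epsilon v$. Compare the two probabilities that $\hat\theta$ lies below the smaller value of $\theta$. This gives
$$
\liminf\mathrm{TV}\ge\Phi(\epsilon/C_0)-1/2.\tag{15}
$$
If $\bar\sigma^{s+1}\ne o(v)$, Construction I contradicts (15).

Otherwise, for some $k\le s$ and along a subsequence, $\bar\sigma^kw^{s+1-k}\ge cv$. It follows that $\sigma=\bar\sigma=o(w)$ and $v\sim v_F$. For any fixed $t$, Construction II then allows $\Delta=\epsilon v$ with a small fixed $\epsilon\in(0,1]$, and gives $\mathrm{TV}\le C\sqrt t\,\epsilon$. The right side of (15) is at least $c(C_0)\epsilon$. Choosing $t$ small gives a contradiction.

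(ii) It suffices to find a pair with $\Delta/v\to\infty$ and $\mathrm{TV}\to0$, since an $O_p(v)$ estimator would distinguish its members. If $\bar\sigma^{s+1}/v$ is unbounded, use Construction I.

Otherwise, for some $k\le s$ and along a subsequence, $R=\bar\sigma^kw^{s+1-k}/v\to\infty$. Again $\sigma=\bar\sigma=o(w)$ and $v\sim v_F$. Let $t\to0$ so slowly that $\sigma=o(tw)$ and $t^{s+1}R\to\infty$. Then $\Delta=t^{-1/4}v$ is allowed in Construction II, and (14) gives $\mathrm{TV}\le Ct^{1/4}\to0$. ∎
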